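# Dominating Imprecise Forecasts: A Short Proof of the Seidenfeld–Schervish–Kadane Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidenfeld, Schervish and Kadane showed that no continuous, real-valued scoring rule for lower and upper probabilities is strictly proper. The theorem concerns a finite state space, and a decision rule that rejects strictly dominated options and agrees with expected utility when probability is determinate. We give a shorter proof in their setting of one event. The determinate forecasts that beat a given nondegenerate interval when the event obtains, and those that beat it when the event fails, form two nonempty open sets covering $[0,1]$. So some forecast beats it in both cases. A second, independent proof uses one maximization and one chain of inequalities to treat any finite list of events, with no additivity assumption on the score.

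**Keywords.** Admissibility, dominance, elicitation, imprecise probability, proper scoring rules.

## 1. Introduction

One reason to assess probability forecasts by a scoring rule is that the rule can reward candor. Under Brier score, a forecaster with a single probability distribution minimizes expected loss only by announcing her probabilities. It is natural to ask for a rule that does the same for imprecise probabilities (IP), where the forecaster announces a lower and an upper probability for each event.

The main theorem of Seidenfeld, Schervish and Kadane [12, Proposition 5] says that, under two mild assumptions about how the forecaster decides, no continuous, real-valued rule does so. Mayo-Wilson and Wheeler [3] and Schoenfield [11] developed versions of this theorem for measures of epistemic accuracy.

Our purpose is to simplify its proof. The earlier arguments look for two forecasts whose scores are tied or otherwise comparable, and then ask which forecaster is misled. We begin with the inequality that strict propriety imposes at each determinate opinion, and pass directly from it to a strictly dominating forecast.

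In Section 2 we state the assumptions and review the earlier arguments. Section 3 contains the proofs, which cite no result about scoring rules. In Section 4 we show by examples why the score is assumed continuous and real-valued. Section 5 is a summary.

## 2. Proper scoring rules for IP-forecasts

### 2.1 Forecasts, decisions and propriety

Let $\Omega$ be a finite set of states. Let $E_1,\dots,E_k$ be events, at least one of which is *contingent*, i.e., neither empty nor all of $\Omega$. An *opinion* is a nonempty, closed, convex set $\mathcal P$ of probabilities on $\Omega$. Its *truthful forecast* lists the intervals

$$\Big[\min_{P\in\mathcal P}P(E_i),\ \max_{P\in\mathcal P}P(E_i)\Big],\qquad i=1,\dots,k.$$

The forecaster's options include the truthful forecast of every opinion, and may include other forecasts. Write $\mathcal F_P$ for the truthful forecast of the *determinate* opinion $\{P\}$. Call a forecast *indeterminate* if one of its intervals is nondegenerate.

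A real-valued *IP-scoring rule* assigns a loss $S(\mathcal F,\omega)\in\mathbb R$ to forecast $\mathcal F$ in state $\omega$. It is *continuous* if each of these losses is continuous in the endpoints of the intervals. One forecast *strictly dominates* another if its loss is smaller in every state.

We make two assumptions about the forecaster's decision rule.

- **(A)** With a determinate opinion $\{P\}$, the admissible options are those that minimize $P$-expected loss.
- **(B)** With any opinion, an option is inadmissible if another available option strictly dominates it.

Both are made in [12], where (B) is the second clause of the Admissibility Principle. The first clause concerns weak dominance, and we do not need it.

*Definition*: $S$ is *proper* if, for each opinion, the truthful forecast is admissible. It is *strictly proper* if, for each opinion, the truthful forecast is the only admissible one.

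By (A), a strictly proper rule satisfies

$$\mathbf E_P[S(\mathcal F_P,\cdot)]<\mathbf E_P[S(\mathcal G,\cdot)]\qquad\text{for every } P \text{ and every forecast }\mathcal G\ne\mathcal F_P. \tag{1}$$

*Note*: One may instead define propriety through pairwise choices between the truthful forecast and each rival. Condition (1) and everything in Section 3 hold on that reading too.

The proof in [12] treats a single contingent event $E$. There the loss for an interval $I$ is $g_1(I)$ if $E$ obtains and $g_0(I)$ if it fails. We abbreviate $g_j([x,x])$ to $g_j(x)$.

### 2.2 Earlier arguments

The original proof [12, Section 4.1] appeals to Schervish's integral representation of proper scores [10], and to the fact that a square has no continuous injection into an interval.

The shortest earlier argument known to us uses the intermediate value theorem, in the manner of [3] and [11]. Those papers have their own axioms, so the following is our reconstruction in the present setting. Suppose the rule is strictly proper, and fix a nondegenerate interval $I$.

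1. The opinions $P(E)=1$ and $P(E)=0$ give $g_1(1)<g_1(I)$ and $g_0(0)<g_0(I)$.
2. Since $[0,0]$ must not strictly dominate $I$, it follows that $g_1(I)\le g_1(0)$.
3. Hence $g_1(x)=g_1(I)$ for some $x$.
4. If $g_0(x)\le g_0(I)$, the weak-dominance clause makes $[x,x]$ admissible against $I$ for the opinion $I$. Otherwise it makes $I$ admissible against $[x,x]$ for the opinion $x$. Either case contradicts strict propriety.

This argument depends on there being only two possible outcomes, since a tie in one outcome then makes two forecasts comparable.

For more outcomes, the closest work concerns the domination of incoherent forecasts. Predd et al. [6] proved such a theorem for continuous, additive, strictly proper scores. Pettigrew [5] announced it without additivity, and Nielsen [4] and Pruss [7, 8] gave complete proofs. The proof in [7] applies hyperplane separation twice: first to find a dominating mixture of scores, and then to replace the mixture by a single score.

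## 3. Indeterminate forecasts are dominated

We report two results. The first is in the one-event setting of [12].

**Proposition 1**: Let $(g_0,g_1)$ be a real-valued IP-scoring rule for one contingent event. Suppose that it satisfies (1), and that $g_0(x)$ and $g_1(x)$ are continuous on $[0,1]$. Then each interval forecast $[p,q]$ with $p<q$ is strictly dominated by some forecast $[x,x]$.

The second allows any finite list of events, and losses that depend on the state in any way.

**Proposition 2**: Let $S$ be a real-valued IP-scoring rule on a finite $\Omega$. Suppose that it satisfies (1), and that $P\mapsto S(\mathcal F_P,\omega)$ is continuous for each $\omega$. Then each indeterminate forecast is strictly dominated by some $\mathcal F_P$.

**Corollary** (the impossibility theorem of [12]): Suppose $\Omega$ is finite, some forecasted event is contingent, and the decision rule satisfies (A) and (B). Then no continuous, real-valued IP-scoring rule is strictly proper.

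*Proof*: Such a rule would satisfy (1). The opinion consisting of all probabilities on $\Omega$ has an indeterminate truthful forecast. That forecast is strictly dominated, by Proposition 1 in the one-event setting and by Proposition 2 in general. By (B) it is inadmissible, so the rule is not even proper. □

Next we prove the two propositions. Neither proof uses the other.

### 3.1 Proof of *Proposition* 1

Put $a=g_1([p,q])$ and $b=g_0([p,q])$. For every $x\in[0,1]$, condition (1) gives

$$x\,g_1(x)+(1-x)\,g_0(x)<x\,a+(1-x)\,b .$$

So the relatively open sets

$$U=\{x: g_1(x)<a\},\qquad V=\{x: g_0(x)<b\}$$

cover $[0,1]$, with $1\in U$ and $0\in V$. Since $[0,1]$ is connected, some $x$ belongs to both, and then $[x,x]$ strictly dominates $[p,q]$. □

*Notes*: Connectedness takes the place of the intermediate value theorem in Section 2.2, and the steps surrounding that theorem disappear. The endpoint facts and the covering come from one inequality. There is no preliminary dominance argument to bracket a value, no tie to construct, no division into cases, and no appeal to weak dominance. The conclusion is also stronger than that of Section 2.2, since the dominance is strict.

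The topological step is the one-dimensional, open-set form of the lemma of Knaster, Kuratowski and Mazurkiewicz [2], which in that dimension is just connectedness.

*Example* 1: Consider the rule of [12, Example 5], with $g_1([p,q])=(1-q)^2+(q-p)$ and $g_0([p,q])=p^2+(q-p)$. For the interval $[1/4,3/4]$ we have $a=b=9/16$. Thus $U=(1/4,1]$ and $V=[0,3/4)$. Every determinate forecast strictly between $1/4$ and $3/4$ strictly dominates the interval. ◊

### 3.2 Proof of *Proposition* 2

Fix an indeterminate forecast $\mathcal G$, and put $d_P(\omega)=S(\mathcal F_P,\omega)-S(\mathcal G,\omega)$. By (1), for all $P$ and $Q$,

$$\mathbf E_P[d_P]<0\qquad\text{and}\qquad \mathbf E_P[d_P]\le \mathbf E_P[d_Q].$$

The function $P\mapsto\mathbf E_P[d_P]$ is continuous on the compact probability simplex. Choose $P$ to maximize it, and call the maximum $m$. Then $m<0$.

Fix a state $\omega$, and let $Q=(1-t)P+t\delta_\omega$, where $0<t\le1$ and $\delta_\omega$ is the point mass at $\omega$. Then

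$$m\ \ge\ \mathbf E_Q[d_Q]\ =\ (1-t)\,\mathbf E_P[d_Q]+t\,d_Q(\omega)\ \ge\ (1-t)\,m+t\,d_Q(\omega).$$

Hence $d_Q(\omega)\le m$. Letting $t\to0$ gives $d_P(\omega)\le m<0$. Since $\omega$ was arbitrary, $\mathcal F_P$ strictly dominates $\mathcal G$. □

*Notes*: The device of maximizing, and then mixing the maximizer with another distribution, is borrowed. It comes from the theory relating maximum entropy to robust Bayes acts, due to Topsøe [13] for logarithmic loss and to Grünwald and Dawid [1] for general losses. In their terms, $\mathbf E_P[d_P]$ is a generalized entropy relative to the reference act $\mathcal G$.

The proof uses nothing about $\mathcal G$ except that it differs from every $\mathcal F_P$. So it applies without change when the forecaster announces a whole set of probabilities, and when $\mathcal G$ is an incoherent forecast. In the latter case it gives the domination theorem of [4, 7] for real-valued, strictly proper scores. That theorem also allows infinite scores, which we do not treat. Proposition 2 is thus a variant of a known result, and what we offer is the direct proof.

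## 4. The assumptions on the score

Both proofs use continuity only at determinate forecasts. Under (A) and (B) alone, continuity cannot be omitted altogether.

*Example* 2: Let $\Omega$ have two states, one of them $E$. Choose a one-to-one map $u$ from the nondegenerate subintervals of $[0,1]$ into $(-1/8,1/8)$, and set

$$(g_1(I),g_0(I))=\begin{cases}\big(1+(1-y)^2,\ y^2\big)& I=[y,y],\ y<1/2,\\ \big((1-y)^2,\ 1+y^2\big)& I=[y,y],\ y\ge 1/2,\\ \big(1+u(I),\ 1-u(I)\big)& I\text{ nondegenerate.}\end{cases}$$

Suppose first that $P(E)=x$. The expected loss of $[y,y]$ is $(y-x)^2+x(1-x)$, plus $x$ if $y<1/2$ and plus $1-x$ otherwise. This is uniquely least at $y=x$, where it is at most $3/4$. Each nondegenerate interval has expected loss above $7/8$. So (1) holds.

Now let the opinion be a nondegenerate interval $I$. Let the forecaster choose the options whose loss $L$ minimizes $\max_\omega\,(L(\omega)-S(I,\omega))$. This rule respects both weak and strict dominance. It gives $I$ the value $0$. It gives each other nondegenerate interval a positive value, because $u$ is one-to-one. It does the same for each determinate forecast, because one of that forecast's losses is at least $5/4$.

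Hence the score is strictly proper for this admittedly artificial decision rule. In the notation of Section 3.1, $U=[1/2,1]$ and $V=[0,1/2)$. They still cover $[0,1]$, but $U$ is not open. ◊

Nor can one omit the requirement that the score be real-valued. The following construction and argument are those of [12, Proposition 6].

*Example* 3: Score the forecast $[r,s]$ in two lexicographic tiers. The first has losses $(g_1,g_0)=((1-r)^2,\,1+r^2)$, and the second has losses $(1+(1-s)^2,\,s^2)$. When $P(E)=x$, the expected losses are

$$1+r^2-2rx\qquad\text{and}\qquad s^2+2x(1-s).$$

For $x\in[p,q]$, their largest values are

$$(r-p)^2+1-p^2\qquad\text{and}\qquad (s-q)^2+2q-q^2 .$$

The $\Gamma$-Maximin rule minimizes the largest expected loss. Applied one tier at a time, it selects $r=p$ and then $s=q$. These choices also minimize expected loss at $x=p$ and at $x=q$, respectively. So the result is unchanged if each tier is first restricted to its **E**-admissible options, those that minimize expected loss for some $x\in[p,q]$. ◊

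## 5. Summary

On a finite state space, a continuous, real-valued score that strictly elicits determinate opinions makes every indeterminate forecast strictly dominated. The impossibility theorem of [12] follows for each decision rule satisfying (A) and (B).

For one event, the proof consists of one inequality and the connectedness of $[0,1]$. The argument by intermediate values was already short, and the saving consists of the steps listed in Section 3.1. For many events the saving is greater, since a maximum and a limit replace the separation arguments. We have not seen either proof given for this theorem.

We leave two questions open.

1) Example 2 uses a decision rule built from the score. Which natural conditions on the decision rule make continuity unnecessary?

2) The proof of Proposition 2 needs a maximizing probability, and continuity along its mixtures with point masses. For which scores on infinite state spaces are these available, particularly with finitely additive probabilities in the sense of de Finetti, or with the unbounded scores characterized by Savage [9]?
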